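# Local Robustness implies Generalization by a Single Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness-based bounds estimate the true error of a trained model from the way its loss varies on small areas of the data space. Than, Phan and Vu showed that robustness is needed only locally, and only for the trained model. Their proof relies on a data-dependent multinomial inequality of Kawaguchi, Deng, Luh and Huang, which is itself proved through a chain of lemmas. We give a self-contained proof of about half a page. It uses one union bound and Hoeffding's inequality for a binomial variable. It yields all three upper bounds of Than, Phan and Vu at once, removes the second-order part of their uncertainty term, and lowers the leading constant from $1+\sqrt2$ to $1/\sqrt2$.

**Keywords:** Local robustness, error bound, multinomial concentration

## 1 Introduction

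A model is robust when its loss changes little between nearby instances. Xu and Mannor [1] turned this property into a guarantee on unseen data. They cut the data space into $K$ areas and obtained an uncertainty term of order $\sqrt{K/n}$ for $n$ samples. Kawaguchi et al. [2] replaced $K$, up to a logarithm, by the number of areas that contain a sample. Than, Phan and Vu [3] then replaced the global robustness level by an average of local ones. Their bounds can remain informative for classifiers that make some errors.

This note concerns the proof of the main result of [3], the Local Robustness theorem. The argument printed there is a deterministic decomposition followed by a citation of [2, Theorem 3], which does all the probabilistic work. We show that most of that work can be avoided. The sampling error is controlled by the areas that receive more than their share of the sample, and each of those areas contains a sample.

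This note contributes the following:

- We prove the Local Robustness theorem and its two companions [3, Theorems 4–6] by a *single union bound*, using no result from [1, 2, 3].
- The proof gives a *stronger statement*. The uncertainty term shrinks by a factor of at least $2+\sqrt2$, and the loss may have either sign.
- A separate short argument recovers, and improves, the *weighted uncertainty term* used in the experiments of [3].

*Roadmap:* Section 2 recalls the theorem and the earlier arguments. Section 3 states our bounds and discusses their tightness, and Section 4 concludes. Appendix A contains the whole proof of the main theorem. Appendix B treats the weighted term.

## 2 Backgrounds and related work

*Notations:* We keep the setting of [3]. Let $P$ be a distribution on an instance set $\mathcal Z$ and let $\mathcal H$ be a model class. For each $h\in\mathcal H$, the loss $\ell(h,\cdot)$ is bounded and measurable. A dataset $S$ consists of $n$ i.i.d. samples from $P$, counted with multiplicity. The expected and empirical losses are

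$$F(P,h)=\mathbb E_{z\sim P}[\ell(h,z)],\qquad F(S,h)=\frac1n\sum_{s\in S}\ell(h,s).$$

Put $C=\sup_z\ell(h,z)$ and $R=C-\inf_z\ell(h,z)$. Both depend on $h$.

A partition of $\mathcal Z$ into nonempty measurable areas $\mathcal Z_1,\dots,\mathcal Z_K$ is fixed before $S$ is drawn. For $i\in[K]=\{1,\dots,K\}$, write

$$S_i=S\cap\mathcal Z_i,\qquad n_i=|S_i|,\qquad p_i=P(\mathcal Z_i),\qquad q_i=n_i/n.$$

The set of occupied areas is $T=\{i:n_i>0\}$. For $A\subseteq[K]$, let $p(A)=\sum_{i\in A}p_i$ and $q(A)=\sum_{i\in A}q_i$.

Let $\mathbb E_i$ denote expectation over $z\sim P$ conditioned on $z\in\mathcal Z_i$. If $p_i=0$, let it be evaluation at any fixed point of $\mathcal Z_i$; such an area is almost surely unoccupied. The local average loss is $a_i(h)=\mathbb E_i[\ell(h,z)]$. For $i\in T$, the average-case and worst-case local robustness levels are

$$\bar\epsilon_i(h)=\frac1{n_i}\sum_{s\in S_i}\mathbb E_i|\ell(h,z)-\ell(h,s)|,\qquad \epsilon_i(h)=\sup_{s\in S_i,\;z\in\mathcal Z_i}|\ell(h,z)-\ell(h,s)|.$$

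We take $\delta\in(0,1)$, since there is nothing to prove for $\delta\ge1$, and write $L=\ln(2K/\delta)$.

### 2.1 Robustness-based bounds

The result to be proved is the following.

**Theorem 1** (Local Robustness [3, Theorem 4])**.** *Let the loss be bounded and nonnegative, let $h$ be learned from $S$, and put*

$$g_2=C(1+\sqrt2)\sqrt{\frac{|T|L}{n}}+\frac{2C|T|L}{n}.$$

*With probability at least $1-\delta$,*

$$F(P,h)\le g_2+F(S,h)+\sum_{i\in T}q_i\,\epsilon_i(h).\tag{1}$$

Theorem 5 of [3] replaces $\epsilon_i$ by $\bar\epsilon_i$ in (1). Theorem 6 of [3] replaces the last two terms by $\sum_{i\in T}q_ia_i(h)$.

Nonnegativity is implicit in [3]. It is a hypothesis of the inequality cited from [2], and (1) is false for $\ell\equiv-1$, where $g_2<0$.

It is also remarked in [3] that $g_2$ can be replaced by the following weighted term from [2], where $a_o=\max_{j\notin T}a_j(h)$, with $a_o=0$ if $T=[K]$:

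$$g_3=\frac{\sqrt L}{n}\sum_{i\in T}\sqrt{n_i}\,\big(a_o+\sqrt2\,a_i(h)\big)+\frac{2L}{n}\Big(a_o|T|+\sum_{i\in T}a_i(h)\Big).$$

### 2.2 The difficulty and its main origins

Each of these bounds rests on an estimate of the sampling error

$$F(P,h)-\sum_{i\in T}q_ia_i(h)=\sum_{i=1}^K(p_i-q_i)\,a_i(h).\tag{2}$$

Two features of this sum need attention:

- *Dependence:* The coefficients $a_i(h)$ depend on $S$ through $h$, so an inequality for a fixed function does not apply.
- *Unoccupied areas:* Every unoccupied area can contribute to (2), yet the bound may depend on their number only through $\ln K$.

The proof in [2] first bounds $p_i-q_i$ from above in terms of the unknown $\sqrt{p_i}$. It then separates occupied from unoccupied areas. The mass of the unoccupied areas is controlled by a second deviation bound, in the opposite direction, with cases according to the size of $p_i$. Finally, the unknown $p_i$ are eliminated from both parts.

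### 2.3 Related work

The closest work is [2], where the identity $\sum_ip_i=\sum_iq_i$ is used to express the unoccupied mass through the occupied areas. We borrow this idea and apply it to the whole sum (2). Only one tail is then needed, with no cases and no unknown $p_i$ to eliminate. The later bounds of Than and Phan [4] also obtain their estimate of (2) from [2].

Cohen, Kontorovich and Wolfer [5, Theorem 2.1] proved that, with probability at least $1-\delta$,

$$\frac12\sum_i|p_i-q_i|\le\sum_i\sqrt{\frac{q_i}{n}}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

This offers another way to bound (2). It has no factor $\ln K$, so it can be sharper than our bound. Its proof needs more tools: the empirical Rademacher bound, which rests on symmetrization and McDiarmid's inequality, and then Khintchine's inequality.

Our ingredients are classical. A union bound over subsets of the alphabet is the usual route to $\ell_1$ deviation bounds, as in the Bretagnolle–Huber–Carol inequality [6, Proposition A.6.6] and the work of Weissman et al. [7]. Those arguments use one threshold for all subsets, which costs $\sqrt{K/n}$. We let the threshold grow with the size of the subset, which is the Occam's razor device [8, 9]. The reduction to (2) goes back to [1], and the comparison of the three local quantities is from [3].

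## 3 Local behaviors and generalization

### 3.1 Upper bounds

The next theorem contains the three bounds of [3] in one chain. Its proof appears in Appendix A.

**Theorem 2.** *Let the loss be bounded, of any sign, and put*

$$g_0=R\sqrt{\frac{|T|L}{2n}}.$$

*With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$F(P,h)-g_0\;\le\;\sum_{i\in T}q_ia_i(h)\;\le\;F(S,h)+\sum_{i\in T}q_i\bar\epsilon_i(h)\;\le\;F(S,h)+\sum_{i\in T}q_i\epsilon_i(h).\tag{3}$$

The chain holds for all models simultaneously, so it holds for a model learned from $S$ by any algorithm, randomized or not. For a nonnegative loss we have $R\le C$, and therefore

$$g_0\le\frac{g_2}{2+\sqrt2}\le g_2.$$

Thus Theorem 2 implies Theorem 1 and Theorems 5 and 6 of [3], for all $n$, $K$ and $\delta$.

The factor $|T|$ arises as follows. The sum (2) is at most $R\,(q(A)-p(A))$, where $A=\{i:q_i>p_i\}$. Specifying a set of $k$ areas costs $k\ln K$ in a union bound. The set $A$ depends on the unknown $P$, but it always lies inside $T$.

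The weighted term is covered by the next result, proved in Appendix B. Theorems 1 and 2 do not depend on it.

**Theorem 3.** *For a bounded nonnegative loss, Theorem 2 remains true with $g_0$ replaced by*

$$g_4=\frac{\sqrt{2L}}{n}\sum_{i\in T}\sqrt{n_i}\,a_i(h)+\frac{2L}{n}\Big(a_o|T|+\sum_{i\in T}a_i(h)\Big).$$

This is $g_3$ with $a_o$ deleted from the first sum, so $g_4\le g_3$.

### 3.2 Tightness

The constant $1/\sqrt2\approx0.707$ in $g_0$ cannot be replaced by any universal constant $c$ below $1-1/e\approx0.632$, even in the weakest of the three bounds.

To see this, let $\mathcal Z=\{1,2\}$, with each point forming an area. Take $p_1=1/e$, $\ell(h,z)=z-1$ and $\delta=e^{-n}/2$. Then $R=1$, $F(P,h)=1-1/e$ and $L=n+\ln8$. With probability $e^{-n}>\delta$, all samples equal $1$, so the bound must hold for that dataset. There $|T|=1$ and $F(S,h)=\epsilon_1(h)=0$, which forces

$$1-1/e\le c\sqrt{1+(\ln 8)/n}.$$

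Letting $n\to\infty$ gives the claim.

## 4 Conclusion

The upper bounds of [3] follow from one binomial tail bound and one union bound, because an over-sampled area is always occupied. The shorter proof also gives a smaller uncertainty term.

Two limitations of the original bounds remain. The partition must be chosen independently of $S$, and the quantities $a_i$, $\bar\epsilon_i$ and $\epsilon_i$ cannot in general be computed from the training losses alone.

## Appendix A: Proofs for main results

We use Hoeffding's inequality [10] for a binomial variable $N$ with parameters $n$ and $\theta$:

$$\Pr(N/n-\theta\ge t)\le e^{-2nt^2}\qquad(t>0).\tag{4}$$

Its standard proof is recalled in Section A.1.

*Proof of Theorem 2.* **Step 1: the union bound.** For a fixed $A\subseteq[K]$, the count $nq(A)$ is binomial with parameters $n$ and $p(A)$. If $|A|=k\ge1$, then by (4) the inequality

$$q(A)-p(A)\le\sqrt{\frac{|A|L}{2n}}\tag{5}$$

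fails with probability at most $e^{-kL}=(\delta/(2K))^k$. It always holds for $A=\emptyset$. There are at most $K^k$ sets of size $k$, so (5) holds for all $A$ except with probability at most $\sum_{k\ge1}(\delta/2)^k\le\delta$.

Fix a dataset for which (5) holds for all $A$, and fix any $h\in\mathcal H$.

**Step 2: the over-sampled areas.** Let $A=\{i:q_i>p_i\}$, and note that $A\subseteq T$. Since $\sum_i(q_i-p_i)=0$ and $0\le C-a_i(h)\le R$,

$$F(P,h)-\sum_{i\in T}q_ia_i(h)=\sum_{i=1}^K(q_i-p_i)\big(C-a_i(h)\big)\le R\,\big(q(A)-p(A)\big)\le R\sqrt{\frac{|T|L}{2n}}.$$

This is the first inequality in (3).

**Step 3: the local terms.** For $i\in T$ and $s\in S_i$,

$$a_i(h)\le\ell(h,s)+\mathbb E_i|\ell(h,z)-\ell(h,s)|\le\ell(h,s)+\epsilon_i(h).$$

Averaging over the $n$ samples gives the other two inequalities in (3). ∎

### A.1 Concentration for binomial random variables

*Proof of (4).* Let $\psi(\lambda)=\ln(1-\theta+\theta e^\lambda)$. Then $\psi(0)=0$, $\psi'(0)=\theta$ and $\psi''=\psi'(1-\psi')\le1/4$. Hence $\psi(\lambda)\le\theta\lambda+\lambda^2/8$. For $\lambda>0$, Markov's inequality applied to $e^{\lambda N}$ gives

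$$\Pr(N/n-\theta\ge t)\le e^{n(\psi(\lambda)-\lambda\theta-\lambda t)}\le e^{n(\lambda^2/8-\lambda t)}.$$

Take $\lambda=4t$. ∎

## Appendix B: Proof of the weighted bound

*Proof of Theorem 3.* Put $u=\sqrt{2L/n}$. Here we treat occupied and unoccupied areas separately, as in [2]. The first step is the Chernoff argument also used there. The second is an Occam bound in the style of [8].

**Step 1: single areas.** Suppose $p_i>0$. For $\lambda>0$,

$$\mathbb E\,e^{\lambda n(p_i-q_i)}\le e^{np_i(\lambda+e^{-\lambda}-1)}\le e^{np_i\lambda^2/2}.$$

Markov's inequality with $\lambda=u/\sqrt{p_i}$ gives

$$\Pr\big(p_i-q_i>u\sqrt{p_i}\big)\le e^{-nu^2/2}=\frac{\delta}{2K}.$$

If $p_i=0$, this event is empty. So, except with probability at most $\delta/2$, we have $p_i-q_i\le u\sqrt{p_i}$ for all $i$.

When $p_i>q_i$, dividing this inequality by $\sqrt{p_i}+\sqrt{q_i}$ gives $\sqrt{p_i}\le\sqrt{q_i}+u$. Hence

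$$p_i-q_i\le u\sqrt{q_i}+u^2.\tag{6}$$

When $p_i\le q_i$, (6) is immediate.

**Step 2: the unoccupied mass.** If a nonempty set $A$ satisfies $1-p(A)>|A|u^2$, then

$$\Pr(T=A)\le p(A)^n\le e^{-n|A|u^2}=\Big(\frac{\delta}{2K}\Big)^{2|A|}.$$

The sum over all such sets is at most $\sum_{k\ge1}K^k(\delta/(2K))^{2k}\le\sum_{k\ge1}(\delta/4)^k\le\delta/2$. Since $T$ is nonempty, except with probability at most $\delta/2$,

$$1-p(T)\le|T|u^2.\tag{7}$$

**Step 3: summation.** With probability at least $1-\delta$, both (7) and all the inequalities (6) hold. Since $a_i(h)\ge0$, the sum (2) is then, for every $h$, at most

$$\sum_{i\in T}a_i(h)\big(u\sqrt{q_i}+u^2\big)+a_o|T|u^2=g_4.$$

The remaining inequalities of (3) are Step 3 of Appendix A. ∎

## References

[1] Xu, H., Mannor, S.: Robustness and generalization. Machine Learning **86**(3), 391–423 (2012)

[2] Kawaguchi, K., Deng, Z., Luh, K., Huang, J.: Robustness implies generalization via data-dependent generalization bounds. In: International Conference on Machine Learning, pp. 10866–10894 (2022). arXiv:2206.13497

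[3] Than, K., Phan, D., Vu, G.: Gentle local robustness implies generalization. arXiv:2412.06381 (2024)

[4] Than, K., Phan, D.: Non-vacuous generalization bounds for deep neural networks without any modification to the trained models. arXiv:2503.07325 (2025)

[5] Cohen, D., Kontorovich, A., Wolfer, G.: Learning discrete distributions with infinite support. In: Advances in Neural Information Processing Systems, vol. 33 (2020). arXiv:2004.12680

[6] van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)

[7] Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., Weinberger, M.J.: Inequalities for the $L_1$ deviation of the empirical distribution. Technical Report HPL-2003-97, Hewlett-Packard Laboratories (2003)

[8] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Information Processing Letters **24**(6), 377–380 (1987)

[9] McAllester, D.A.: Some PAC-Bayesian theorems. Machine Learning **37**(3), 355–363 (1999)

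[10] Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**(301), 13–30 (1963)
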